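# A Short Proof of a Corrected Facet Theorem for the Evasive Flow Capturing Problem

Claude

*Autonomous unpublished manuscript*

In the Evasive Flow Capturing Problem (EFCP), stations are placed on the arcs of a network to intercept drivers who accept bounded detours to avoid them. The main polyhedral result of Arslan, Jabali, and Laporte (2018) states that the cut inequality of a path defines a facet if and only if no subpath joins another origin-destination pair. We show that both implications are false as stated, and we give a short proof of a corrected version. For flows with distinct origin-destination pairs and no single-arc paths, the subpath condition is sufficient under three hypotheses that limit backward travel. All three hold in acyclic networks, and none can be dropped in general. The proof uses flow decomposition and one minimal counterexample. The published equivalence is recovered on acyclic and on two-way networks when all tolerances equal one and shortest paths are unique. For general instances, deciding whether a cut inequality defines a facet is NP-hard.

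*Key words*: evasive flow capturing, facets, path inequalities, flow decomposition

*Subject classifications*: Programming: Integer: Cutting plane/facet; Transportation: Location.

## 1. Introduction

This paper corrects and simplifies the polyhedral analysis of the Evasive Flow Capturing Problem (EFCP). In this problem, an authority installs stations on the arcs of a road network. Each vehicle flow then takes a shortest station-free path between its origin-destination (OD) pair, provided that this path is within its tolerance. The authority pays for the stations and for the damage done by the flows that get through.

The EFCP is due to Marković, Ryzhov, and Schonfeld (2015), and pessimistic variants were studied by Bogyrbayeva and Kwon (2021). Arslan, Jabali, and Laporte (2018), henceforth AJL, solved it with a model containing one cut inequality per path. Their Proposition 4 asserts that this inequality is facet-defining exactly when no subpath joins another OD pair. Their argument first computes the dimension of the polytope from the path count of McCabe (1976), and then determines the equations of the face by exchanging arcs between minimal multicuts. We know of no other proof or earlier correction.

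Three groups of related polyhedra have been studied. For the multicut dominant, Chimani, Juhnke-Kubitzke, and Nover (2021, Corollary 3.12) showed that a path containing no other terminal pair yields a facet. This is the closest analogue of the AJL statement, but it involves no flow variables. For lifted multicut and multi-separator polytopes, Horňáková, Lange, and Andres (2017) and Andres et al. (2026) characterized path facets by the absence of chords, and Naumann et al. (2024) proved that recognizing the cut facets of lifted multicut polytopes is NP-hard. Finally, when the graph of every flow is a single path, the EFCP polytope is affinely equivalent to a multilinear polytope (Del Pia and Khajavirad 2017). Two of our examples use such product identities.

The AJL statement cannot be proved at full strength, because it is false. Under the conventions of Section 2, we establish the following instead:

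- We prove sufficiency under three additional hypotheses (Proposition 1). The proof needs no dimension formula, no count of independent paths and no multicuts.
- We give hypotheses under which the necessity argument of AJL is valid (Proposition 2). Their equivalence follows for acyclic or two-way networks with unit tolerances and unique shortest paths (Corollary 1).
- We remove the first of the three hypotheses on two-way networks (Proposition 3).
- We refute both published implications on networks with at most six nodes. We also show that no condition checkable in polynomial time characterizes these facets on all instances, unless P = NP (Proposition 4).

Section 2 states the model and the published claim. Section 3 contains the proofs and Section 4 the counterexamples. Conclusions follow in Section 5.

## 2. Formal Problem Definition

Let $G=(N,A)$ be a directed network with positive arc lengths $d_a$. It is *two-way* if every arc has a reverse arc of the same length. Paths and cycles are directed and simple, and are identified with their arc sets. We write $\mathcal L(q)$ for the length of a path $q$, $q[i,j]$ for its subpath from $i$ to $j$, and $\xi_{ij}$ for the distance from $i$ to $j$, which may be infinite.

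Each flow $g\in F$ has an origin $s_g$, a destination $t_g\ne s_g$ reachable from $s_g$, and a tolerance $\lambda_g\ge1$. An $s_g$–$t_g$ path is *admissible* if its length is at most $\bar\lambda_g=\lambda_g\xi_{s_gt_g}$, and $P_g$ is the set of these paths. They all lie in the graph $G_g=(N_g,A_g)$ formed by the arcs $(i,j)$ with $\xi_{s_gi}+d_{ij}+\xi_{jt_g}\le\bar\lambda_g$.

We use two conventions throughout. As in AJL, no arc leads directly from $s_g$ to $t_g$. Different flows have different ordered OD pairs, which is implicit in their identification of flows with OD pairs.

The variable $x_a$ indicates a station on arc $a$, $u_g$ is the amount of flow $g$ that is not intercepted, and $r^g_a$ is the amount on arc $a$. Write $x(q)=\sum_{a\in q}x_a$. Given station costs $w_a$ and damage coefficients $c_g\ge0$, the pathcut model of AJL is

$$\text{(PM)}\qquad\text{minimize}\quad \sum_{a\in A}w_ax_a+\sum_{g\in F}\sum_{a\in A_g}c_gd_ar^g_a$$

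subject to

$$u_g+x(q)\ge1\qquad g\in F,\ q\in P_g \tag{1}$$

$$\sum_{(i,j)\in A_g}r^g_{ij}-\sum_{(j,i)\in A_g}r^g_{ji}=\begin{cases}u_g&\text{if } i=s_g\\-u_g&\text{if } i=t_g\\0&\text{otherwise}\end{cases}\qquad g\in F,\ i\in N_g \tag{2}$$

$$0\le r^g_a\le1-x_a\qquad g\in F,\ a\in A_g \tag{3}$$

$$x\in\{0,1\}^A,\quad u\ge0. \tag{4}$$

Let $X$ be its feasible set and $\mathscr P=\operatorname{conv}(X)$. Fix a flow $f$ and a path $p\in P_f$. The *cut inequality* of $p$ is $\sigma\ge0$, where

$$\sigma=u_f+x(p)-1.$$

Proposition 4 of AJL claims that it defines a facet of $\mathscr P$ if and only if the following condition holds.

**(S)** No subpath of $p$ leads from $s_g$ to $t_g$ for a flow $g\ne f$.

## 3. Methodology

Section 3.1 describes the solutions used in the proofs. Section 3.2 proves sufficiency, Section 3.3 treats necessity, and Section 3.4 gives a refinement for two-way networks.

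### 3.1. Tight Solutions

An arc set $K$ *serves* $g$ if it contains a path of $P_g$. Let $z(K)\in X$ be a solution with a station on every arc outside $K$ and none in $K$. In it, each served flow sends one unit along an admissible path in $K$, and the other flows send nothing.

A solution is *tight* if $\sigma=0$, and $K$ is tight if $z(K)$ is. Thus $K$ is tight if it contains $p$, or if it misses exactly one arc of $p$ and does not serve $f$. The solution $z(\emptyset)$ is not tight, since $|p|\ge2$. The cut inequality therefore defines a nonempty proper face.

We use two textbook facts.

- *Facet criterion* (Nemhauser and Wolsey 1988, Section I.4.3). This face is a facet if and only if every affine function that vanishes on the tight solutions equals a multiple of $\sigma$ on $X$.
- *Flow decomposition* (Ahuja, Magnanti, and Orlin 1993, Section 3.5). In every solution, $r^g$ is a nonnegative combination of $s_g$–$t_g$ paths and cycles of $G_g$, and the path coefficients sum to $u_g$.

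A *witness* is an affine function that vanishes on all tight solutions and on some other solution, but not on all of $X$. It is not a multiple of $\sigma$, so its existence shows that the face is not a facet.

**Remark 1.** Flow decomposition also shows directly that PM solves the EFCP on every instance. Fix $x$, and let $K$ be the set of station-free arcs. A flow not served by $K$ can be set to zero. A served flow has $u_g\ge1$, so it costs at least $c_g$ times the length of a shortest $s_g$–$t_g$ path in $K$. That path is admissible and attains the bound.

### 3.2. Polyhedral Analysis

Consider the following hypotheses.

**(R1)** For every flow $g$, no cycle of $G_g$ passes through $s_g$ or $t_g$.

**(R2)** If $t_g$ precedes $s_g$ on $p$, then no path of $P_g$ uses an arc of $p$.

**(R3)** Let $i,j,k$ be distinct nodes lying in this order on $p$. If $j$ is the origin of a flow, then $\xi_{ji}+\xi_{ik}\ge\mathcal L(p[j,k])$. If $j$ is the destination of a flow, then $\xi_{ik}+\xi_{kj}\ge\mathcal L(p[i,j])$.

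Hypothesis (R3) says that starting backward, or overshooting and returning, is never shorter than following $p$. It holds whenever $p$ is a shortest path. All three hypotheses hold when $G$ is acyclic, since no path then leads from a node of $p$ to an earlier one.

**Proposition 1.** *Under (R1)–(R3), condition (S) implies that the cut inequality of $p$ is facet-defining for $\mathscr P$.*

*Proof.* Conditions (S) and (R2) give the following property:

$$\text{for } g\ne f,\text{ a path of } P_g \text{ that uses an arc of } p \text{ has an end node off } p. \tag{5}$$

Let $\ell$ be an affine function that vanishes on the tight solutions. Eliminate $u$ by means of (2), and let $\mu^g$ be the coefficient vector of $r^g$ in $\ell$.

*Step 1: Removing the arc variables.* Rerouting $g$ in $z(A)$ along any $s_g$–$t_g$ path of $G_g$ gives a tight solution. Hence $\mu^g$ has the same sum $\gamma_g$ on all these paths.

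Let $C$ be a cycle of $G_g$. By (R1), it avoids $s_g$ and $t_g$. If $g\neq f$, take $K=p\cup C$. A path of $P_g$ in $K$ would begin and end with arcs of $p$, contrary to (5). If $g=f$, take $K$ to be $p\cup C$ without the first arc of $p$. In both cases $K$ is tight, contains $C$ and does not serve $g$. We can therefore send one unit of $g$ around $C$ in $z(K)$, so $\mu^g$ sums to zero on $C$.

By flow decomposition, $\mu^gr^g=\gamma_gu_g$ on $X$. After subtracting $\gamma_f\sigma$ from $\ell$, we can thus write, on $X$,

$$\ell=\alpha+\sum_{a\in A}\beta_a(1-x_a)+\sum_{g\ne f}\gamma_gu_g. \tag{6}$$

It remains to show that all coefficients in (6) are zero.

*Step 2: The arcs of $p$.* The sets $p$ and $p\setminus\{e\}$, for $e\in p$, are tight. By (S), they serve no flow $g\ne f$. Evaluating (6) on them gives $\beta_e=0$ for all $e\in p$, and then $\alpha=0$.

*Step 3: The other coefficients.* Call a path *weighted* if it is a single arc $a$ with $\beta_a\ne0$, or if it belongs to $P_g$ for some $g\ne f$ with $\gamma_g\ne0$. By our conventions, each weighted path corresponds to just one coefficient. Hence no tight set $K$ contains exactly one weighted path, since (6) would have exactly one nonzero term at $z(K)$.

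Suppose that weighted paths exist. Choose one, $q$, with the fewest arcs off $p$ and, subject to this, the fewest arcs. All weighted paths in $p\cup q$ then have the same arcs off $p$. Since $p\cup q$ is tight, it contains a weighted path other than $q$. By minimality that path is not contained in $q$, so it uses an arc of $p$. By Step 2 and (5), it has an end node $t$ off $p$. The hypotheses are invariant under reversing all arcs and OD pairs, so we may assume that $t$ is its last node.

All arcs at $t$ are off $p$, so every weighted path in $p\cup q$ ends at $t$. Traced backward from $t$, two such paths agree until one of them stops. Indeed, they enter a node by their common arc off $p$ if there is one, and otherwise by the arc of $p$. Consequently, each weighted path in $p\cup q$ other than $q$ consists of a nonempty subpath of $p$ followed by $q$. It thus contains the arc $e$ of $p$ entering the first node $j$ of $q$.

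The set $(p\cup q)\setminus\{e\}$ now contains exactly one weighted path. It is therefore not tight, which means that it serves $f$. For $e$ to be bypassed, $q$ must visit a node $i$ preceding $j$ on $p$, and later a node following $j$ on $p$. In particular, $q$ is not a single arc, so $j$ is the origin of a flow. Let $k$ be the last node of $q$ that follows $j$ on $p$, and replace $q[j,k]$ by $p[j,k]$. By (R3), the resulting path is no longer than $q$, so it is weighted. It has fewer arcs off $p$, a contradiction. □

**Remark 2.** Hypothesis (R1) can be enforced by deleting from $A_g$ the arcs that enter $s_g$ or leave $t_g$. This may shrink the polytope, but it removes no $s_g$–$t_g$ path and preserves the optimal value. The proof applies unchanged to the reduced model.

### 3.3. Necessity of the Subpath Condition

The next result is the necessity argument of AJL, supplied with hypotheses that make it valid.

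**Proposition 2.** *Let $q\in P_g$ be a subpath of $p$, with $g\ne f$. Suppose that the $s_g$–$t_g$ paths of $G_g$ have an arc in common, and that each such path $q'$ satisfies $\mathcal L(p)-\mathcal L(q)+\mathcal L(q')\le\bar\lambda_f$. Then the cut inequality of $p$ is not facet-defining. This applies in particular when $A_g=q$.*

*Proof.* We show that $\tau=u_g+x(q)-1$ is a witness. The common arc gives $u_g\le1$ on $X$. Consider a tight solution. If $x(q)=0$, then $u_g=1$. Otherwise $x(q)=1$, $x(p\setminus q)=0$ and $u_f=0$. In this case $u_g=0$, because a station-free $q'$ together with $p\setminus q$ would contain a station-free path of $P_f$. Thus $\tau=0$ in both cases.

Let $K$ be $p$ without one arc of $q$ and one arc of $p\setminus q$. At $z(K)$ we have $\tau=0$ and $\sigma=1$, whereas at $z(\emptyset)$ we have $\tau=|q|-1>0$. □

**Corollary 1.**

*(a) Let $G$ be acyclic. Then (S) holds if and only if the cut inequality of $p$ is facet-defining for every choice of lengths and tolerances that makes $p$ admissible.*

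*(b) Let $G$ be acyclic or two-way. Suppose that all tolerances equal one and that each OD pair has a unique shortest path. Then the cut inequality of $p$ is facet-defining if and only if (S) holds.*

*Proof.* (a) If (S) holds, Proposition 1 applies. If a subpath $q$ violates (S) for a flow $g$, choose unit tolerances, length 1 on the arcs of $p$, and length $|p|+1$ elsewhere. Then $A_g=q$, and Proposition 2 applies.

(b) Each $G_g$ is a single path, and $p$ and its subpaths are shortest paths. Hence Proposition 2 gives necessity, and (R1) and (R3) hold. If $t_g$ precedes $s_g$ on $p$, then $G$ is two-way and $G_g$ is the reverse of $p[t_g,s_g]$. So (R2) also holds, and Proposition 1 gives sufficiency. □

### 3.4. Two-Way Networks

On two-way networks, the reduction of Remark 2 is unnecessary, whatever the tolerances.

**Proposition 3.** *If $G$ is two-way, then Proposition 1 holds without (R1). In particular, in such a network, a shortest path $p\in P_f$ yields a facet if no other flow has both its origin and its destination on $p$.*

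*Proof.* Hypothesis (R1) was used only to prove that $\mu^gr^g=\gamma_gu_g$ on $X$. We derive this identity again.

First let $C$ be a two-arc cycle of $G_g$. We construct a tight set that contains $C$ and does not serve $g$. If $g=f$, then $C$ avoids $s_f$ or $t_f$, and we delete from $p\cup C$ the arc of $p$ at that node. If $g\ne f$, we take $p\cup C$, unless it contains a path $q\in P_g$. Such a path uses an arc of $p$, so by (5) the cycle $C$ has exactly one node on $p$. Deleting an arc of $q\cap p$ then blocks both $f$ and $g$. As in Step 1, it follows that $\mu^g$ sums to zero on $C$.

For $i\in N_g$, fix shortest paths $\pi_i$ from $s_g$ to $i$ and $\rho_i$ from $i$ to $t_g$. They lie in $G_g$. Let $\phi(i)$ be the sum of $\mu^g$ on $\pi_i$, and let $h(i)=\xi_{s_gi}-\xi_{it_g}$. Since $G$ is two-way, $h$ never decreases along these paths. It increases strictly along any arc common to some $\pi_i$ and some $\rho_j$. Thus $\pi_i$ and $\rho_j$ share no arc when $h(i)\le h(j)$.

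Let $(i,j)\in A_g$. If $h(i)\le h(j)$, neither of the walks $\pi_i,(i,j),\rho_j$ and $\pi_j,\rho_j$ repeats an arc. Rerouting $g$ along each of them in $z(A)$ gives $\mu^g_{ij}=\phi(j)-\phi(i)$. If $h(i)>h(j)$, then $(j,i)\in A_g$, and the same formula follows from $\mu^g_{ij}=-\mu^g_{ji}$. By (2), $\mu^gr^g=(\phi(t_g)-\phi(s_g))u_g=\gamma_gu_g$. □

## 4. Counterexamples and Complexity

In Sections 4.1 and 4.2, condition (S) holds, exactly one of (R1)–(R3) fails, and the cut inequality is not facet-defining. Section 4.3 refutes necessity. Each instance respects our conventions and has a common tolerance. The arguments remain valid if $u$ and $r$ are required to be binary.

### 4.1. The 4-node Network

Take the directed cycle $(1,2,3,4,1)$ with unit lengths and tolerance 1. Let $f$ have OD pair $(1,4)$, so that $p=(1,2,3,4)$. Let $g_1,g_2,g_3$ have OD pairs $(3,1)$, $(4,2)$ and $(3,2)$. Then (S), (R1) and (R3) hold, but (R2) fails.

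Each $G_g$ is a single path, so $u_g=\prod_{a\in A_g}(1-x_a)$ on $X$. Therefore

$$\tau:=(1-x_{41})-u_{g_1}-u_{g_2}+u_{g_3}=(1-x_{41})\,x_{12}\,x_{34}\qquad\text{on } X.$$

A tight solution has at most one station on $p$, so $\tau$ vanishes on it. Moreover, $\tau=0$ at $z(\emptyset)$ and $\tau=1$ at $z(\{(4,1)\})$. Thus $\tau$ is a witness.

### 4.2. The Two 6-node Networks

In the next two instances, no other flow has both ends on $p$. They therefore refute sufficiency even if (S) is read without regard to direction.

**4.2.1. Failure of (R3).** Take $p=(1,2,3,4,5)$ and the additional arcs $(2,5)$, $(4,2)$ and $(5,6)$. Let $d_{12}=11$ and $d_{45}=5$, let all other lengths be 1, and let the tolerance be $3/2$. The flows $f,g_1,g_2$ have OD pairs $(1,5)$, $(4,6)$ and $(3,6)$.

Here $\mathcal L(p)=18=\bar\lambda_f$, and $G_{g_1}$ and $G_{g_2}$ are the paths $(4,2,5,6)$ and $(3,4,2,5,6)$. Hence, on $X$,

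$$\tau:=u_{g_1}-u_{g_2}=x_{34}(1-x_{42})(1-x_{25})(1-x_{56}).$$

If $\tau\ne0$, then $x_{34}=1$ and $x_{25}=0$. Constraint (1) for the path $(1,2,5)$ then gives $u_f+x_{12}\ge1$, so $\sigma\ge1$. Since $\tau=0$ at $z(\emptyset)$ and $\tau=1$ at $z(A_{g_1})$, it is a witness.

**4.2.2. Failure of (R1).** To the network of Section 4.1, add the detours $(2,5,3)$ and $(3,6,4)$, made of arcs of length 3. Keep only the flow $f$, with tolerance 3 and $p=(1,2,3,4)$. Then $A_f=A$, and the only inadmissible 1–4 path is $q=(1,2,5,3,6,4)$.

Suppose that $r^f_{41}>0$. Then $u_f=r^f_{12}-r^f_{41}<1$, so every admissible path has a station. By flow decomposition, $(4,1)$ lies on a station-free cycle, which must be $C=q\cup\{(4,1)\}$. Both $(2,3)$ and $(3,4)$ then have stations, so $\sigma\ge1$. Thus $r^f_{41}$ vanishes on the tight solutions, as well as at $z(\emptyset)$. It equals 1 when one unit is sent around $C$ in $z(C)$, so it is a witness.

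### 4.3. Networks with Two Flows

**Proposition 4.** *There is an acyclic 6-node instance in which (S) fails and the cut inequality is facet-defining. On general networks, deciding whether a cut inequality is facet-defining is NP-hard, even with two flows and a common tolerance.*

*Proof.* Let $H$ be a directed graph with $n$ nodes and distinguished nodes $y,y'$. Add five nodes $1,\dots,5$ and the arcs

$$(1,2),\ (2,3),\ (3,4),\ (3,5),\ (5,4),\ (2,y),\ (y',3).$$

Set $d_{34}=n+3$ and all other lengths to 1. The flows $f$ and $g$ have OD pairs $(1,4)$ and $(1,3)$, and tolerance $(n+2)/2$. Thus $\bar\lambda_f=2n+4$ and $\bar\lambda_g=n+2$.

A 1–3 path through $m$ nodes of $H$ has length $m+2$, so it belongs to $P_g$. When extended by $(3,4)$, it belongs to $P_f$ exactly when $m<n$. In particular, $p=(1,2,3,4)$ belongs to $P_f$, and it violates (S). We claim that its cut inequality is facet-defining if and only if $H$ has a Hamiltonian $y$–$y'$ path.

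If $H$ has no such path, Proposition 2 applies, with common arc $(1,2)$.

Otherwise, let $q'$ be a 1–3 path through all nodes of $H$, and let $\ell$ vanish on the tight solutions. Every cycle lies in $H$. A cycle of $G_f$ or $G_g$ can therefore be added to the tight solution that has no stations and routes both flows along $p$. With the rerouting argument of Step 1, this reduces $\ell$ to the form (6).

Comparing the tight sets $p$ and $p\cup\{a\}$ gives $\beta_a=0$ for $a\notin p$. The sets $K=p\setminus\{(2,3)\}$ and $K\cup q'$ are both tight, and only the second serves $g$. Hence $\gamma_g=0$. The sets $p$ and $p\setminus\{e\}$ now show that the remaining coefficients vanish, which proves the claim.

Taking for $H$ a single node $y=y'$ gives the first assertion. The second follows because deciding whether a directed graph has a Hamiltonian path between two given nodes is NP-complete (Garey and Johnson 1979). □

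**Remark 3.** These instances locate two gaps in the published proof. Its sufficiency part infers that the coefficients of the other flows vanish individually from equations involving their sum. In Section 4.2.1, however, $u_{g_1}-u_{g_2}$ vanishes on the whole face. Its necessity part uses the inequality $u_g\le u_f+x(p\setminus q)$ for the subpath $q$ joining $s_g$ to $t_g$. The solution $z(K\cup q')$ above violates this inequality.

## 5. Conclusions

The published facet characterization for the EFCP fails in both directions. We have proved its sufficiency part under (R1)–(R3), by removing the arc variables through flow decomposition and then examining one minimal weighted path. This covers all acyclic networks with arbitrary tolerances, and (R1) is not needed on two-way networks. On both classes, the full equivalence holds when tolerances equal one and shortest paths are unique. Unless P = NP, no polynomially checkable condition restores it on all instances. The correctness of the pathcut model, and of the branch-and-cut algorithm built on it, does not depend on the facet claim.
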